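# A Short Proof of Strong Convergence of an Implicit Algorithm for the Split Fixed Point and Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Guo, Kang, and Kwun that their implicit algorithm converges strongly, as its parameter tends to zero, for solvable split problems with nonexpansive mappings in real Hilbert spaces. One inequality between points of the net replaces the demiclosedness principle and all the asymptotic estimates.

## 1. Introduction

Split feasibility problems model inverse problems, such as radiation therapy planning [1], in which both the unknown and its image are constrained. In the formulation of Censor and Elfving [2], one seeks $x$ with
$$x\in C,\qquad Ax\in Q, \tag{1}$$
where $C\subset H_1$ and $Q\subset H_2$ are closed convex subsets of Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. Byrne [3] proposed the CQ algorithm
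$$x^{n+1}=P_C\big(x^n-\delta A^*(I-P_Q)Ax^n\big). \tag{2}$$
In infinite dimensions it may converge only weakly, and Xu [4] obtained norm convergence by regularization.

There is a parallel regularization theory for a nonexpansive mapping $T$ with a fixed point. Browder [5] and Halpern [6] proved that the net
$$x_t=tu+(1-t)Tx_t \tag{3}$$
converges strongly as $t\to0^+$. Moudafi [7] and Xu [8] replaced $u$ by a contraction $f$. Marino and Xu [9] then introduced a strongly positive operator $B$ and studied
$$x_t=t\zeta f(x_t)+(I-tB)Tx_t. \tag{4}$$

Guo, Kang, and Kwun [10] combined (2) and (4) to solve (1) under the additional constraints $Ux=x$ and $VAx=Ax$, with $U$ and $V$ nonexpansive. Their proof shows that several residuals tend to zero, applies the demiclosedness principle to $U$ and to $V$, and passes through a dual variational inequality. A related implicit scheme is treated by residual estimates and demiclosedness in [11].

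Split problems can often be reduced to the fixed point problem of a single mapping; see [12, 13]. The shortest routes we know to the theorem of [10] make this reduction and then establish the convergence of (4). One route is the argument of [9], which still rests on demiclosedness. The other proves Halpern's theorem for (3) and transfers it to (4) by Suzuki's comparison of two nets [14].

The purpose of this paper is to prove the theorem of [10], under its original hypotheses, with neither demiclosedness nor a second net. We show that, for a suitable strongly monotone mapping $F$,
$$\langle Fx_t,\,x_t-z\rangle\le0$$
whenever $z$ is a solution of the problem or $z=x_s$ with $s<t$. This inequality gives boundedness, turns weak convergence into strong convergence, and identifies the limit. The net is considered for small $t$, since it need not exist on all of $(0,1)$ (Remark 9).

Several ingredients are borrowed. For the net (3), the inequality between $x_t$ and $x_s$ is Halpern's [6]. Absorbing the strongly monotone term into a contraction is a device used for explicit iterations by Colao et al. [15, Corollary 3.5] and by Aoyama and Kimura [16]. Taking a weak limit in the variable in which an inequality is affine goes back to Minty [17]. The estimate in Lemma 6 is standard; see [12] and [10, Remark 7]. Our contribution is the direct argument that combines these ideas, and no result of the cited papers is assumed in it.

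## 2. Preliminaries

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. We write $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$.

**Definition 1.** A mapping $S:K\to H$ is *$k$-Lipschitz* if $\|Sx-Sy\|\le k\|x-y\|$ for all $x,y\in K$. It is *nonexpansive* if this holds with $k=1$, and a *$k$-contraction* if it holds with $k<1$.

**Definition 2.** A bounded linear operator $B$ on $H$, not necessarily self-adjoint, is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$.

**Definition 3.** The *metric projection* $P_K$ sends each point of $H$ to its nearest point in $K$.

The mapping $P_K$ is nonexpansive, and
$$p=P_Ku\iff p\in K\ \text{ and }\ \langle u-p,\,y-p\rangle\le0\quad\forall y\in K. \tag{5}$$
Apart from these properties, we use only Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the following observation.

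**Lemma 4.** *If $S:H\to H$ is $k$-Lipschitz, then*
$$\langle (I-S)x-(I-S)y,\,x-y\rangle\ge(1-k)\|x-y\|^2\qquad\forall x,y\in H. \tag{6}$$
*If $k\le1$, then $\operatorname{Fix}(S)$ is closed and convex.*

*Proof.* Inequality (6) follows from the Cauchy–Schwarz inequality. If $k\le1$, then $z\in\operatorname{Fix}(S)$ if and only if $\|Sx-z\|^2\le\|x-z\|^2$ for every $x$ (for the converse, take $x=z$). Each of these conditions is a continuous affine inequality in $z$. $\square$

## 3. Main Result

We work under the hypotheses of [10]:

- $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces;
- $U:C\to C$ and $V:Q\to Q$ are nonexpansive;
- $A:H_1\to H_2$ is bounded and linear, $\delta>0$, and $\delta\|A\|^2<1$;
- $B$ is strongly positive on $H_1$ with coefficient $\bar\gamma$, $f:H_1\to H_1$ is a $\kappa$-contraction, $\zeta>0$, and $\zeta\kappa<\bar\gamma$.

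The problem is to find a point of
$$\Omega=\{x\in C\cap\operatorname{Fix}(U):\ Ax\in Q\cap\operatorname{Fix}(V)\}.$$

**Algorithm 5** (see [10]). Let $x_t$ be the solution of
$$x_t=t\zeta f(x_t)+(I-tB)Tx_t, \tag{7}$$
where $T:H_1\to H_1$ is given by
$$T=UP_C(I-\delta A^*D),\qquad D=(I-VP_Q)A.$$

**Lemma 6.** *The mapping $T$ is nonexpansive. If $\Omega\ne\emptyset$, then $\operatorname{Fix}(T)=\Omega$.*

*Proof.* Put $h=x-y$ and $d=Dx-Dy$. Since $VP_Q$ is nonexpansive, $\|Ah-d\|\le\|Ah\|$, that is, $\|d\|^2\le2\langle Ah,d\rangle$. Since $UP_C$ is nonexpansive,
$$\|Tx-Ty\|^2\le\|h-\delta A^*d\|^2\le\|h\|^2-\delta\big(1-\delta\|A\|^2\big)\|d\|^2. \tag{8}$$
This proves the first assertion.

Every $y\in\Omega$ satisfies $Dy=0$ and $Ty=y$. Conversely, if $Tx=x$, then (8) with $y\in\Omega$ forces $Dx=0$. Hence $Ax=VP_QAx\in Q$ and $x=UP_Cx\in C$. Both projections can therefore be dropped, and $x\in\Omega$. $\square$

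**Remark 7.** The net $\{x_t\}$ is well defined for small $t$. For $\lambda>0$ and a unit vector $h$,
$$\|h-\lambda Bh\|\le\tfrac12\big(1+\|h-\lambda Bh\|^2\big)\le1-\lambda\bar\gamma+\tfrac12\lambda^2\|B\|^2.$$
Since $\zeta\kappa<\bar\gamma$, every sufficiently small $\lambda>0$ thus satisfies
$$k:=\lambda\zeta\kappa+\|I-\lambda B\|<1. \tag{9}$$
Fix any $\lambda>0$ satisfying (9), and set
$$S_t=t\zeta f+(I-tB)T=T-tG,\qquad G=BT-\zeta f.$$
Then $S_0=T$ is nonexpansive and $S_\lambda$ is a $k$-contraction. For $0<t<\lambda$, the convex combination $S_t=(1-t/\lambda)S_0+(t/\lambda)S_\lambda$ is also a contraction. Its unique fixed point is the solution $x_t$ of (7).

We can now prove the theorem of [10].

**Theorem 8.** *Under the hypotheses above, suppose that $\Omega\ne\emptyset$. As $t\to0^+$, the net $\{x_t\}_{0<t<\lambda}$ defined by (7) converges strongly to the unique solution $p^\dagger$ of the variational inequality*
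$$p^\dagger\in\Omega,\qquad\langle(\zeta f-B)p^\dagger,\,y-p^\dagger\rangle\le0\quad\forall y\in\Omega. \tag{10}$$
*Equivalently, $p^\dagger$ is the unique point satisfying $p^\dagger=P_\Omega(\zeta f+I-B)p^\dagger$.*

*Proof.* By Lemmas 4 and 6, $\Omega$ is closed and convex, so the two descriptions of $p^\dagger$ are equivalent by (5). Put $F=I-S_\lambda$. By (6),
$$\langle Fx-Fy,\,x-y\rangle\ge(1-k)\|x-y\|^2. \tag{11}$$
On $\Omega$ we have $F=\lambda(B-\zeta f)$, so (10) says that $p^\dagger\in\Omega$ and $\langle Fp^\dagger,p^\dagger-y\rangle\le0$ for all $y\in\Omega$. Adding these inequalities for two solutions and using (11) shows that there is at most one.

Since $x_t=S_tx_t$, we have $x_t-S_rx_t=(r-t)Gx_t$ for every $r$. Taking $r=\lambda$ and $r=s$, where $0\le s<t<\lambda$, gives
$$Fx_t=-\frac{\lambda-t}{t-s}\,(x_t-S_sx_t).$$
As $S_s$ is nonexpansive, (6) gives $\langle x_t-S_sx_t,\,x_t-z\rangle\ge0$ for $z\in\operatorname{Fix}(S_s)$. Therefore
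$$\langle Fx_t,\,x_t-z\rangle\le0 \tag{12}$$
for every $z\in\Omega$ (the case $s=0$) and for every $z=x_s$ with $0<s<t$. By (11), any point $z\in H_1$ that satisfies (12) also satisfies
$$(1-k)\|x_t-z\|^2\le\langle Fz,\,z-x_t\rangle. \tag{13}$$
A fixed $z\in\Omega$ gives $\|x_t-z\|\le\|Fz\|/(1-k)$, so the net is bounded.

Let $t_n\to0^+$, and pass to a subsequence such that $x_{t_n}\rightharpoonup q$. For each fixed $t$, inequality (12) holds with $z=x_{t_n}$ for all large $n$, and hence with $z=q$. So (13) holds with $z=q$ for every $t$. In particular,
$$(1-k)\|x_{t_n}-q\|^2\le\langle Fq,\,q-x_{t_n}\rangle\longrightarrow0.$$

Thus $x_{t_n}\to q$ strongly. The mappings $T$, $G$, and $F$ are continuous. Passing to the limit in $x_{t_n}=Tx_{t_n}-t_nGx_{t_n}$ gives $q\in\operatorname{Fix}(T)=\Omega$, and passing to the limit in (12) gives $\langle Fq,q-z\rangle\le0$ for all $z\in\Omega$. Hence $q$ is the unique solution $p^\dagger$ of (10). Every sequence $t_n\to0^+$ therefore has a subsequence along which $x_{t_n}\to p^\dagger$, and the whole net converges strongly to $p^\dagger$. $\square$

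**Remark 9.** In [10] the net is indexed by all $t\in(0,1)$, but (7) need not be solvable on that whole interval. Take $H_1=H_2=C=Q=\mathbb R$, $A=V=I$, $U=-I$, $B=4I$, $f\equiv1$, $\zeta=1$, and $\delta=1/2$. All hypotheses hold and $\Omega=\{0\}$, yet (7) reads $(2-4t)x_t=t$, which has no solution at $t=1/2$.

Restricting to $t<\lambda$ does not weaken a statement about $t\to0^+$. Moreover, the argument in [10] uses the bound $\|I-tB\|\le1-t\bar\gamma$, and every $t>0$ satisfying this bound is an admissible value of $\lambda$ in (9). In particular, if $B$ is self-adjoint and $\|B\|\le1$, we may take $\lambda=1$, and the net is defined on all of $(0,1)$.
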